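\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{Small Witnesses to Test the Manifold Hypothesis\\ without Learning the Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold learning assumes that data lie on, or near, a manifold of low dimension. Fefferman, Mitter and Narayanan asked how many samples are needed to test this assumption, and gave a test that first learns the manifold. We determine the answer for every amount of tolerated noise, and show that testing can be cheaper than learning. Consider a distribution on the unit ball of a Hilbert space. We must decide whether its mean squared distance to some $d$-manifold of bounded volume and reach is at most $\eta$, or whether it exceeds $\varepsilon$ for all such manifolds, even after the two bounds are relaxed by a constant factor. For fixed dimension, volume and reach, and up to logarithmic factors, the sample complexity is
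$$\varepsilon^{-1}+k^{1-1/N}+k\,(\eta/\varepsilon)^{1/(N-1)},\qquad k=\varepsilon^{-d/4},\quad N=3\cdot2^{d-1}.$$
Learning requires of the order of $k$ samples even when $\eta=0$. The integer $N$ is the sharp finiteness constant of the $C^{1,1}$ Whitney extension problem. No bound depends on the ambient dimension, and no density is assumed.
\end{abstract}

\section{Introduction}

Many methods of data analysis are designed for points that concentrate around a manifold of small dimension $d$. Checking this hypothesis on data is expensive. In \cite{NM}, it was shown that the number of samples can be bounded independently of the ambient dimension. In \cite{FMN}, the hypothesis was formulated as a test about an arbitrary distribution on the unit ball of a Hilbert space, and the number of samples that it needs was posed as the basic statistical question. For fixed volume and reach, the test of \cite{FMN} detects a mean squared distance $\varepsilon$ with about $\varepsilon^{-2-d/2}$ samples. To our knowledge, this is the best published bound that makes no assumption on the distribution. Other works assume that the data have a density on the manifold, and estimate the manifold at the rate $(\log n/n)^{2/d}$ in Hausdorff distance \cite{GPVW,AL}. Finally, in \cite{LRST,Tamai}, manifolds are replaced by algebraic sets.

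These approaches use enough samples to find the object that is being tested. A manifold of bounded reach is flat, up to an error $r$, on each of about $k=r^{-d/2}$ patches, and a learner has to visit most of them. A tester only has to find a few points that no manifold can pass through. If such a {\it witness} has $N$ points, the birthday paradox suggests that $k^{1-1/N}$ samples should reveal one.

We prove that this exponent is correct, with $N=3\cdot 2^{d-1}$, and we find how it deteriorates with noise. If the hypothesis tolerates a mean squared distance $\eta$, then the sample complexity is
\begin{equation}\label{eq:rate}
R(\varepsilon,\eta)=\varepsilon^{-1}+k^{1-1/N}+k\,(\eta/\varepsilon)^{1/(N-1)},\qquad k=\varepsilon^{-d/4},
\end{equation}
up to logarithmic factors (Theorem~\ref{th:mse}). It is attained by thresholding the least squares error of the sample. The setting of \cite{FMN} is the endpoint at which $\eta$ is proportional to $\varepsilon$. There a learning argument suffices, and our main concern is the rest of the range. We obtain a similar formula when the error is measured by the proportion of points farther than $r$ from the manifold (Theorem~\ref{th:out}). For example, testing whether data lie on a curve takes about $r^{-1/3}$ samples, whereas learning the curve takes at least of the order of $r^{-1/2}$.

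The number $3\cdot2^{d-1}$ comes from extension theory. Shvartsman, and Brudnyi and Shvartsman, proved that exact interpolation by scalar $C^{1,1}$ functions can be checked on subsets of this size and of no smaller size \cite{Sh87,BS}. Versions with error bars and larger constants are due to Fefferman \cite{Fe}; see also \cite{BM,Sh08}. We need the sharp constant with error bars, with values in a Hilbert space, and for manifolds instead of functions, and we prove these versions below. Exponents of the form $1-1/N$ are familiar from sample-based property testing \cite{GR}, and a trade-off between tolerance and sample size is known for discrete distributions \cite{CJKL}.

Section~\ref{sec:back} fixes the problems and the tools. Section~\ref{sec:wit} shows that witnesses of $N$ points exist, and Section~\ref{sec:sub} that a small sample contains them. Section~\ref{sec:hide} builds distributions in which they are hard to find. The two main theorems are deduced in Sections~\ref{sec:out} and~\ref{sec:mse}, and Section~\ref{sec:con} lists what remains open.

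\section{Background}\label{sec:back}

Throughout, $d\ge1$, $N=3\cdot2^{d-1}$, and $H$ is a separable real Hilbert space of dimension at least $d+1$. We write $\BB(a,s)$ for a closed ball, $\Pi_T$ for the orthogonal projection on a subspace $T$, and $d_M(x)=\dist(x,M)$.

\subsection{Manifolds of Bounded Reach}

A {\it manifold} is a nonempty compact $d$-dimensional $C^2$ submanifold of $H$ without boundary. It has {\it reach} at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point on it. As in \cite{FMN}, we use Federer's equivalent condition \cite[Theorem 4.18]{Federer}:
\begin{equation}\label{eq:reach}
\dist(a'-a,T_aM)\le\frac{|a'-a|^2}{2\tau}\qquad\text{for all }a,a'\in M.
\end{equation}
Let $\G(V,\tau)$ be the class of manifolds with volume at most $V$ and reach at least $\tau$.

Positive constants $c,C$ depend only on $d$. We fix a sufficiently large $A_0=A_0(d)$, and parameters $A\ge A_0$, $\tau\le1/A_0$ and $V\ge A_0\tau^d$. Put
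$$\G=\G(V,\tau),\qquad \G^+=\G(AV,\tau/A).$$
Positive constants $b,B$ may depend on $d,V,\tau,A$. Constants may change from line to line, and none depends on $H$.

The following facts hold for all values of $V$ and $\tau$. See Claim 1, Lemmas 2 and 5, and the proof of Corollary 6 in the arXiv version of \cite{FMN}.

\begin{lemma}\label{le:graph}
There is $c_0=c_0(d)>0$ with the following property. Let $M\in\G(V,\tau)$ and $a\in M$, and let $T$ be a $d$-dimensional subspace with $\|\Pi_T-\Pi_{T_aM}\|\le\theta\le c_0$. Then there is a $C^2$ map $\psi:\{u\in T:|u|<2c_0\tau\}\to T^\perp$ with
$$\psi(0)=0,\qquad\|D\psi(0)\|\le C\theta,\qquad\|D\psi\|\le1,\qquad\|D^2\psi\|\le C/\tau,$$
whose graph $\{a+u+\psi(u)\}$ lies in $M$ and contains $M\cap\BB(a,c_0\tau)$. Moreover, for $s\le\tau$, an $s$-separated subset of $M$ has at most $CV/s^d$ points.
\end{lemma}

In particular,
\begin{equation}\label{eq:tan}
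d_M(a+v)\le C|v|^2/\tau\qquad\text{for all }v\in T_aM,
\end{equation}
the case $|v|\ge c_0\tau$ being trivial.

\subsection{Testing Problems}

Let $P$ be an unknown distribution on the unit ball of $H$, and let $P_n$ be the empirical distribution of $n$ independent samples. Put $\LL(M,P)=\int d_M^2\,dP$. A test must give the required answer with probability at least $2/3$. The {\it sample complexity} of a problem is the least $n\ge1$ for which a test exists.

\begin{definition}
In the mean squared distance problem, with $0\le\eta\le\varepsilon/A$, a test must accept if $\LL(M,P)\le\eta$ for some $M\in\G$. It must reject if $\LL(M,P)>\varepsilon$ for all $M\in\G^+$.
\end{definition}

\begin{definition}
In the outlier problem, with $r>0$ and $0\le\beta\le\alpha/A$, a test must accept if $P(d_M>r)\le\beta$ for some $M\in\G$. It must reject if $P(d_M>Ar)>\alpha$ for all $M\in\G^+$.
\end{definition}

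After renaming the parameters, the problem of \cite{FMN} is the first one with $\eta=\varepsilon/A$, except that the manifolds are there confined to the unit ball. Our proofs are unchanged if $\G$ is confined to the unit ball and $\G^+$ to the ball of radius $2$.

\subsection{Extension Theorems and a Tail Bound}

Let $K$ be a Hilbert space. Linear maps from subspaces of $\R^d$ to $K$ carry the Hilbert--Schmidt norm. For a $C^1$ map $F:\R^d\to K$, let $[F]$ be the Lipschitz constant of $DF$. We use three classical results.

{\it Kirszbraun's theorem} \cite{Ki}. A Lipschitz map from a subset of $\R^d$ to a Hilbert space extends to $\R^d$ with the same constant.

{\it Whitney's theorem} \cite[Chapter VI]{Stein}. Suppose that vectors $f_p\in K$ and linear maps $G_p$, indexed by a finite subset of $\R^d$, satisfy $\|G_p-G_q\|\le|p-q|$ and $|f_q-f_p-G_p(q-p)|\le|p-q|^2$. Then some $F$ with $[F]\le C$ has $F(p)=f_p$ and $DF(p)=G_p$ for all $p$. The extension operator is linear, so the vector case follows from the scalar one by taking inner products with unit vectors.

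{\it Janson's inequality} \cite{Ja}. Keep the elements of a finite set independently at random. Let $(e_i)$ be a finite list of nonempty subsets, and let $I_i$ indicate that all of $e_i$ is kept. For $Z=\sum_iw_iI_i$, with rational $w_i\ge0$,
$$\Pr\big(Z\le\tfrac12\mathbb EZ\big)\le\exp\Big(-\frac{(\mathbb EZ)^2}{8\Delta}\Big),\qquad\Delta=\sum_{i,j:\,e_i\cap e_j\ne\emptyset}w_iw_j\,\mathbb E(I_iI_j).$$
The weighted form follows from the usual one by repeating sets in the list.

\section{Small Witnesses}\label{sec:wit}

In this section we show that a failure of approximate interpolation can be seen on $N$ points. We begin with functions, and with an elementary selection rule.

\begin{lemma}\label{le:sel}
A finite family of balls $\BB(p_i,s_i)$ has a pairwise disjoint subfamily such that, for each $j$, some selected $i$ has $s_i\le s_j$ and $|p_i-p_j|\le2s_j$.
\end{lemma}
\begin{proof}
Go through the balls by increasing radius, and keep each one that misses those already kept.
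\end{proof}

\begin{definition}
Let $(p_i,f_i,\sigma_i)_{i\in I}$ be a finite family in $\R^d\times K\times(0,\infty)$. The points $p_i$ need not be distinct. A map $F$ fits $J\subset I$ with constant $\Lambda$ if $[F]\le\Lambda$ and $|F(p_i)-f_i|\le\Lambda\sigma_i$ for all $i\in J$.
\end{definition}

The next proof adapts the induction on dimension used for Lipschitz selections in \cite{Sh87,BS}.

\begin{theorem}\label{th:fin}
If every $J\subset I$ with $|J|\le N$ is fitted with constant $\Lambda$, then $I$ is fitted with constant $C\Lambda$ by a smooth map.
\end{theorem}

\begin{proof}
By scaling the values, let $\Lambda=1$. A {\it condition of rank $s$} is a quadruple $X=(p,U,\varphi,w)$, where $p\in\R^d$, $U\subset\R^d$ is a subspace of dimension $s$, $\varphi:U\to K$ is linear, and $w>0$. A field $G$ of linear maps $\R^d\to K$ {\it satisfies} $X$ if $\|G(p)|_U-\varphi\|\le Cw$. A family of conditions is {\it solvable} if some $C$-Lipschitz field satisfies all of them. The inductions below have at most $d$ steps, so the constants depend only on $d$.

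{\it Step 1: the conditions.} We build finite families $\X_s$ of conditions of rank $s$. Each condition $X$ has a support $I_X\subset I$, such that $DF$ satisfies $X$ whenever $F$ fits $I_X$ with constant $1$.

For each ordered pair $(i,j)$ with $\delta=|p_j-p_i|>0$, put in $\X_1$ the condition
$$p=p_i,\qquad U=\R(p_j-p_i),\qquad\varphi(p_j-p_i)=f_j-f_i,\qquad w=\delta+\frac{\sigma_i+\sigma_j}{\delta}.$$
By Taylor's formula, $\{i,j\}$ is a support for it.

Let $X=(p,U,\varphi,w)$ and $X'=(p',U',\varphi',w')$ belong to $\X_s$, and put $w(X,X')=w+w'+|p-p'|$. Call the pair {\it linked} if $s\ge2$, or if $s=1$ and the supports meet. For a linked pair, let $\nu$ run through an orthonormal basis of $U'$. Write $\nu=\nu_1+\nu_2$ with $\nu_1\in U$ and $\nu_2\perp U$. Any $F$ that fits $I_X\cup I_{X'}$ with constant $1$ has
\begin{equation}\label{eq:link}
|DF(p)\nu_2-(\varphi'\nu-\varphi\nu_1)|\le Cw(X,X').
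\end{equation}
If $\nu_2\ne0$, put in $\X_{s+1}$ the condition with point $p$, subspace $U\oplus\R\nu_2$ and weight $w(X,X')/|\nu_2|$, whose linear map extends $\varphi$ by $\nu_2\mapsto\varphi'\nu-\varphi\nu_1$. By \eqref{eq:link} and $|\nu_2|\le1$, the set $I_X\cup I_{X'}$ is a support for it.

By induction, a linked pair of rank $s$ has $|I_X\cup I_{X'}|\le3\cdot2^{s-1}\le N$. Hence a map $F$ as in \eqref{eq:link} exists, and
\begin{equation}\label{eq:par}
|\varphi'\nu-\varphi\nu|\le Cw(X,X')\qquad\text{whenever }\nu_2=0.
\end{equation}

{\it Step 2: solving the conditions.} The family $\X_{d+1}$ is empty, and so it is solvable. Suppose that $G$ solves $\X_{s+1}$. For $X\in\X_s$, put $g_X=\varphi\Pi_U+G(p)\Pi_{U^\perp}$. We claim that
\begin{equation}\label{eq:g}
\|g_X-g_{X'}\|\le Cw(X,X')\qquad\text{for all }X,X'\in\X_s.
\end{equation}
First let the pair be linked. For each basis vector $\nu$ of $U'$,
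$$(g_X-g_{X'})\nu=G(p)\nu_2-(\varphi'\nu-\varphi\nu_1).$$
This has norm at most $Cw(X,X')$, by the choice of $G$ if $\nu_2\neq0$, and by \eqref{eq:par} otherwise. On the orthogonal complement of $U'$,
$$(g_X-g_{X'})\Pi_{U'^\perp}=(\varphi-G(p)|_U)\Pi_U\Pi_{U'^\perp}+(G(p)-G(p'))\Pi_{U'^\perp}.$$
The last term has norm at most $C|p-p'|$. Let $\theta=\max_\nu|\nu_2|$. Since $\dim U=\dim U'=s$,
$$\|\Pi_U\Pi_{U'^\perp}\|^2=s-\|\Pi_U\Pi_{U'}\|^2=\sum_\nu|\nu_2|^2\le d\theta^2.$$
If $\theta=0$, the first term vanishes. Otherwise, the condition of rank $s+1$ coming from the largest $\nu_2$ gives $\|\varphi-G(p)|_U\|\le Cw(X,X')/\theta$. This proves \eqref{eq:g} for linked pairs.

Now let $s=1$, and let the supports be disjoint pairs of lengths $\delta$ and $\delta'$. Choose one index from each support so that the distance $\delta''$ between their points is largest. Then
$$\tfrac12\max(\delta,\delta')\le\delta''\le\delta+\delta'+|p-p'|.$$
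The corresponding condition $X''$ is linked to both $X$ and $X'$, and its weight is at most $2w(X,X')$. Thus $w(X,X'')+w(X'',X')\le Cw(X,X')$, and \eqref{eq:g} follows.

Apply Lemma~\ref{le:sel} to the balls $\BB(p,w)$ of $\X_s$. By \eqref{eq:g}, the map $p\mapsto g_X$ is $C$-Lipschitz on the selected centres. Let $\tilde G$ be its Kirszbraun extension. Comparing each $X$ with its selected neighbour gives $\|\tilde G(p)-g_X\|\le Cw$. So $\tilde G$ solves $\X_s$.

{\it Step 3: the map.} Let $G$ solve $\X_1$. Then, for all $i,j$,
\begin{equation}\label{eq:wh}
|f_j-f_i-G(p_i)(p_j-p_i)|\le C(|p_i-p_j|^2+\sigma_i+\sigma_j).
\end{equation}
When $p_i=p_j$, this holds because $\{i,j\}$ is fitted. Apply Lemma~\ref{le:sel} to the balls $\BB(p_i,\sqrt{\sigma_i})$. On the selected indices, Whitney's theorem gives $F$ with $[F]\le C$, $F(p_i)=f_i$ and $DF(p_i)=G(p_i)$. For any $j$, inequality \eqref{eq:wh} at its selected neighbour gives $|F(p_j)-f_j|\le C\sigma_j$. Finally, mollify $F$ at a sufficiently small scale.
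\end{proof}

\subsection{From Functions to Manifolds}

Two manifolds that pass near the same points need not be graphs over the same plane. We therefore sort the manifolds into polynomially many classes. Members of one class will agree locally, up to an isometry that fixes any $N$ prescribed data points.

\begin{definition}
Let $S$ be a finite indexed family of points of $H$, with tolerances $\sigma_x>0$. A manifold $M$ fits $Z\subset S$ if $d_M(x)\le\sigma_x$ for all $x\in Z$. A witness against a nonempty class $\CC\subset\G$ is a subfamily of at most $N$ points that no member of $\CC$ fits.
\end{definition}

\begin{proposition}\label{pr:wit}
There is $c_1=c_1(d)\in(0,1)$ with the following property. Let $S$ lie in the unit ball, with $|S|\ge2$ and all $\sigma_x\le c_1\tau$. Then $\G$ has a partition into at most $|S|^B$ classes such that, for each class $\CC$ and each $Y\subset S$ containing no witness against $\CC$, some $M'\in\G^+$ has $d_{M'}(x)\le C\sigma_x$ for all $x\in Y$.
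\end{proposition}

\begin{proof}
Rescale so that the reach bound is $1$ and $S$ lies in a ball $\BB(0,R_0)$, where $R_0=1/\tau$. Let $\rho>0$ be small in terms of $d$, and put $c_1=\rho^2$. In this proof, the constants $C$ do not depend on $\rho$.

{\it Step 1: the classes.} For each subfamily of at most $N$ points, choose an orthonormal basis of its linear span. Let $\mathcal W$ be the union of these bases, so that $|\mathcal W|\le N|S|^N$.

Fix $\gamma>0$. To a vector $z$ we attach a {\it sketch} $y$ by the perceptron rule \cite{No}. Start from $y=0$. While some $w\in\pm\mathcal W$ has $\langle z-y,w\rangle>\gamma$, add $\gamma w$ to $y$. Each step lowers $|z-y|^2$ by at least $\gamma^2$. Hence the vectors of norm at most $R_0+1$ have at most $(2|\mathcal W|+1)^{(R_0+1)^2/\gamma^2}$ sketches.

For $M\in\G$, choose a maximal $\rho$-separated subset, and let $a_1,\dots,a_m$ be its points of norm at most $R_0+1$. Then $m\le B$. Put $e_{i0}=a_i$, and choose an orthonormal basis $e_{i1},\dots,e_{id}$ of $T_{a_i}M$. The class of $M$ is determined by $m$, by the sketches of all the $e_{is}$, and by the numbers $\lfloor\langle e_{is},e_{it}\rangle/\gamma\rfloor$. We will choose $\gamma$ in terms of $d$ and $\tau$, so there are at most $|S|^B$ classes.

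Let $M$ and $\tilde M$ be in the same class, let $Z\subset S$ have at most $N$ points, and let $i\le m$. We claim that
\begin{equation}\label{eq:iso}
\text{some orthogonal map $O$ of $H$ fixes $Z$ and has }|O\tilde e_{is}-e_{is}|\le\rho^2\text{ for }0\le s\le d.
\end{equation}
Let $W$ be the span of $Z$. The projections of $e_{is}$ and $\tilde e_{is}$ on $W$ differ by at most $2\gamma\sqrt N$. Therefore the projections of the two tuples on $W^\perp$ have Gram matrices that differ by at most $C(R_0+1)\gamma$. These projections are bounded and lie in a common subspace of $W^\perp$ of dimension at most $2d+2$. Tuples with equal Gram matrices differ by an orthogonal map. By compactness, \eqref{eq:iso} holds once $\gamma$ is small enough.

{\it Step 2: local fits.} Fix $\CC$ and $Y$ as in the statement, and fix $M\in\CC$. Put $T_i=T_{a_i}M$, and write each $x\in H$ as $a_i+u_i(x)+v_i(x)$, with $u_i(x)\in T_i$ and $v_i(x)\perp T_i$.

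Each $x\in Y$ is fitted by some $\tilde M\in\CC$, so it is within $\rho+\rho^2$ of some $\tilde a_i$. By \eqref{eq:iso}, it is within $2\rho$ of $a_i$.

Let $Y_i=Y\cap\BB(a_i,10\rho)$, and let $Z\subset Y_i$ have at most $N$ points. Take $\tilde M\in\CC$ fitting $Z$, and $O$ as in \eqref{eq:iso}. Then $O\tilde M$ also fits $Z$. By Lemma~\ref{le:graph}, near $a_i$ it is the graph $v_i=\psi(u_i)$ of a map defined for $|u_i|<c_0$, with $|\psi(0)|+\|D\psi(0)\|\le C\rho^2$ and $\|D^2\psi\|\le C$. Thus $|v_i(x)-\psi(u_i(x))|\le C\sigma_x$ on $Z$. Also, $|\psi|\le C\rho^2$ at the points $0,\rho e_{i1},\dots,\rho e_{id}$. After a cutoff at scale $c_0$, the map $\psi$ is defined on all of $T_i$ and has $[\psi]\le C$.

We can therefore apply Theorem~\ref{th:fin} to the data $(u_i(x),v_i(x),\sigma_x)$, $x\in Y_i$, together with these $d+1$ points, which get value $0$ and tolerance $\rho^2$. We obtain a smooth $F_i:T_i\to T_i^\perp$ with $[F_i]\le C$ and
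\begin{equation}\label{eq:loc}
|v_i(x)-F_i(u_i(x))|\le C\sigma_x\qquad\text{for }x\in Y_i.
\end{equation}
The $d+1$ extra points and Taylor's formula give $|F_i(u)|\le C\rho^2$ and $\|DF_i(u)\|\le C\rho$ for $|u|\le10\rho$.

{\it Step 3: gluing.} We compose local projections, as in \cite{FIKLN}. Let $\chi_i:H\to[0,1]$ be a radial cutoff equal to $1$ on $\BB(a_i,4\rho)$ and to $0$ outside $\BB(a_i,5\rho)$, with $\|D^s\chi_i\|\le C\rho^{-s}$ for $s=1,2$. Put
$$\Phi_i(x)=x-\chi_i(x)\big(v_i(x)-F_i(u_i(x))\big),\qquad\Psi_i=\Phi_i\circ\dots\circ\Phi_1,\qquad\Psi=\Psi_m,$$
with $\Psi_0$ the identity. On all of $H$ we have $\|D\Phi_i\|\le C$ and $\|D^2\Phi_i\|\le C/\rho$, in operator norm.

By \eqref{eq:reach}, \eqref{eq:tan} and \eqref{eq:loc}, a tube $\Omega=\{d_M<C\rho^2\}$ contains $Y$ and all chords of $M$ of length at most $\rho$. Let $x\in\Omega$. By Lemma~\ref{le:graph} and the separation of the $a_i$, at most $C$ indices have $a_i\in\BB(x,7\rho)$. Call them {\it active}. The other maps $\Phi_i$ are the identity on $\BB(x,2\rho)$.

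If $y\in\BB(a_i,5\rho)$ and $d_M(y)\le\rho$, then \eqref{eq:reach} gives
$$|v_i(y)-F_i(u_i(y))|\le d_M(y)+C\rho^2.$$
An induction over the active indices now shows that
\begin{equation}\label{eq:move}
|\Psi_i(x)-x|\le C\rho^2\qquad\text{for all }i\text{ and all }x\in\Omega.
\end{equation}
So only active maps act near $x$, and $\|D\Psi\|\le C$ and $\|D^2\Psi\|\le C/\rho$ on $\Omega$.

Let $a\in M$, and let $w\in T_aM$ be a unit vector. For active $i$, Lemma~\ref{le:graph} gives $|\Pi_{T_i^\perp}w|\le C\rho$. Along the orbit of $a$, the formula
$$D\Phi_i\,w'-w'=-(D\chi_i\,w')(v_i-F_i\circ u_i)-\chi_i\,(\Pi_{T_i^\perp}w'-DF_i\,\Pi_{T_i}w')$$
shows that $|D\Phi_i\,w'-w'|\le C\rho$ whenever $|w'-w|\le C\rho$. A second induction over the active indices gives $|D\Psi(a)w-w|\le C\rho$. It follows that
$$|\Psi(a')-\Psi(a)-(a'-a)|\le C\rho\,|a'-a|\qquad\text{for }a,a'\in M.$$
For $|a'-a|\le\rho$, integrate along a path in the graph of Lemma~\ref{le:graph}. For $|a'-a|>\rho$, use \eqref{eq:move}.

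For small $\rho$, therefore, $\Psi$ embeds $M$ and changes distances by a factor of at most $2$. The manifold $M'=\Psi(M)$ has volume at most $2^d$ times that of $M$. If $|a'-a|\le\rho$, Taylor's formula on the chord and \eqref{eq:reach} give
$$\dist\big(\Psi(a')-\Psi(a),\,D\Psi(a)T_aM\big)\le C|a'-a|^2/\rho.$$
For $|a'-a|>\rho$ this bound is trivial. Hence $M'$ has reach at least $c\rho$. In the original scale, $M'\in\G^+$ if $A_0$ is large.

{\it Step 4: the fit.} Let $x\in Y$. Each active map is $C$-Lipschitz and moves $x$ by at most $C\sigma_x$, by \eqref{eq:loc}. Thus $|\Psi(x)-x|\le C\sigma_x$, and it suffices to show that $\Psi(x)\in M'$.

Choose $i$ with $|x-a_i|\le2\rho$. For $u\in T_i$ with $|u|\le3\rho$, let $z(u)\in M$ be the point over $u$ in the graph at $a_i$. By \eqref{eq:move}, the continuous map $u\mapsto u_i(\Psi_{i-1}(z(u)))$ is within $C\rho^2$ of the identity. By Brouwer's theorem it takes the value $u_i(\Psi_{i-1}(x))$, whose norm is at most $2\rho+C\rho^2$. For such a $u$, both $\Psi_{i-1}(z(u))$ and $\Psi_{i-1}(x)$ lie in $\BB(a_i,4\rho)$, where $\Phi_i$ depends only on $u_i$. Consequently $\Psi(x)=\Psi(z(u))\in M'$.
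\end{proof}

\section{Subsampling to detect a witness}\label{sec:sub}

We will regard the tester's sample as a random part of a larger sample, big enough for learning. The first lemma says how big that is. It is a sample compression argument \cite{LW}, using the maximal determinant bases of \cite{AK}.

\begin{lemma}\label{le:comp}
Let $r>0$, $m\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, every $M\in\G^+$ satisfies
$$P(d_M>Cr)\le4P_m(d_M>r)+B(1+r^{-d/2})\frac{\log(m/\delta)}m.$$
\end{lemma}

\begin{proof}
Put $\tau'=\tau/A$ and $s=\min(\tau',\sqrt{\tau'r})$. By Lemma~\ref{le:graph}, $M$ has an $s$-net of at most $k=\lceil B(1+r^{-d/2})\rceil$ points. Assign each sample point $x$ with $d_M(x)\le r$ to a net point $a$ within $s$ of a nearest point of $M$. Then $|x-a|\le s+r$ and $\dist(x-a,T_aM)\le2r$.

In each nonempty group, fix a point $x_0$ and project the differences $x-x_0$ on $T_aM$. Among these projections, choose a basis of their span with the largest absolute determinant. Let $x_1,\dots,x_d$ be the corresponding points, padded with copies of $x_0$. By Cramer's rule, every point of the group is within $4(d+1)r$ of
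$$\Big\{x_0+\sum_i\xi_i(x_i-x_0):|\xi_i|\le1\Big\}.$$
Every point of this set is within $Cr$ of $M$. This follows from \eqref{eq:tan} if $r\le\tau'$, and from its distance to $a$ otherwise.

Let $Q$ be the union of the closed $4(d+1)r$-neighbourhoods of these sets. It contains all sample points with $d_M\le r$, and it lies in $\{d_M\le Cr\}$. It is determined by a list of at most $k$ tuples of $d+1$ sample indices, and there are at most $D=m^{(d+2)k}$ lists.

We may assume that $(d+1)k\le m/2$, as the claim is otherwise trivial. Fix a list and condition on its points, and put $p=P(H\setminus Q)$. By Chernoff's bound for the remaining points, $P_m(H\setminus Q)<p/4$ has probability at most $e^{-mp/16}$. This is at most $\delta/D$ unless $p\le16\log(D/\delta)/m$. A union bound over the lists finishes the proof.
\end{proof}

A {\it transversal} of a hypergraph is a set that meets every edge. Next, we show that transversals remain large after subsampling.

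\begin{lemma}\label{le:hyp}
Consider a hypergraph on a finite disjoint union $S_1\cup\dots\cup S_J$, whose edges have between $1$ and $N$ vertices. Let $t_j$ be positive integers such that no transversal has at most $t_j$ vertices in every $S_j$. Keep each vertex of $S_j$ independently, with rational probability $q_j>0$, and put $q=\min_jq_j$ and $\mu=\min_jt_jq_j^N$. With probability at least $1-e^{-\mu/(8N^2)}$, every transversal $T$ of the edges that are entirely kept satisfies
$$\sum_j\frac{|T\cap S_j|}{t_jq_j}\ge\frac{q^{N-1}}{2N}.$$
\end{lemma}

\begin{proof}
For $v\in S_j$ write $t_v=t_j$ and $q_v=q_j$, and for a set $e$ write $q_e=\prod_{v\in e}q_v$. Go through the edges, and give each the largest weight $y_e\ge0$ that keeps every load $l_v=\sum_{e\ni v}y_e$ at most $1/t_v$. The vertices with $l_v=1/t_v$ form a transversal, so some $S_j$ contains more than $t_j$ of them. Thus $W=\sum_ey_e$ satisfies $NW\ge\sum_vl_v\ge1$.

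Let $Z$ be the sum of $y_e/q_e$ over the edges that are kept. Then $\mathbb EZ=W$, and
$$\Delta=\sum_{e\cap e'\ne\emptyset}\frac{y_ey_{e'}}{q_{e\cap e'}}\le\sum_v\frac{l_v^2}{q_v^N}\le\frac{NW}\mu.$$
Here each pair is charged to a common vertex with the smallest $q_v$. By Janson's inequality, $Z\ge W/2\ge1/(2N)$ with the stated probability. On the other hand, any $T$ as in the statement has
$$Z\le\sum_{v\in T}\sum_{e\ni v}\frac{y_e}{q_e}\le q^{1-N}\sum_{v\in T}\frac1{t_vq_v}.\qedhere$$
\end{proof}

The following result treats several distance scales at once. Both upper bounds will come from it.

\begin{proposition}\label{pr:up}
There are $C_1=C_1(d)\ge1$ and $B_0$ with the following property. Let $1\le J\le\log n$ and $\kappa\in[0,1]$. For $j=1,\dots,J$, let $0<r_j\le c_1\tau$, $0<\alpha_j\le1$ and $k_j=r_j^{-d/2}$, and assume that
\begin{equation}\label{eq:n}
n\ge\frac{B_0\log^3n}{\alpha_j}\Big(k_j^{1-1/N}+k_j\,\kappa^{1/(N-1)}\Big).
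\end{equation}
Suppose that every $M'\in\G^+$ has $P(d_{M'}>C_1r_j)>C_1\alpha_j$ for some $j$. Then, with probability at least $0.9$, every $M\in\G$ has $P_n(d_M>r_j)>\kappa\alpha_j$ for some $j$.
\end{proposition}

\begin{proof}
We choose $B_1$ large, and then $B_0$ so large that $B_2=B_0/(400B_1)$ is large. Put $\ell=\log n$, $n'=\lfloor n/(100J)\rfloor\ge n/(200J)$, and
$$m_j=\max\{n',\lceil B_1\ell k_j/\alpha_j\rceil\},\qquad t_j=\lceil\alpha_jm_j\rceil,\qquad q_j=n'/m_j.$$
Since $N\ge3$, condition \eqref{eq:n} gives $m_j\le n^2$. We use Lemma~\ref{le:comp} with $\delta=1/n$. At any radius at least $r_j$, and for any sample size between $B_1\ell k_j/\alpha_j$ and $n^2$, its last term is at most $\alpha_j$.

If all $q_j=1$, apply Lemma~\ref{le:comp} to the $n$ samples at each radius $r_j$. An $M$ violating the conclusion would have $P(d_M>Cr_j)\le5\alpha_j$ for all $j$, contrary to the hypothesis. So let $q=\min_jq_j<1$. By \eqref{eq:n}, whenever $q_j<1$,
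$$q_j\ge B_2\ell\big(k_j^{-1/N}+\kappa^{1/(N-1)}\big).$$
Also, $t_j\ge k_j$ and $t_j\ge\alpha_jn'\ge B_2\ell$ for every $j$. Hence
\begin{equation}\label{eq:q}
\min_jt_jq_j^N\ge B_2\ell,\qquad q^{N-1}>(B_2\ell)^2\kappa.
\end{equation}

Draw independent samples $S_j$ of size $m_j$, and give the points of $S_j$ tolerance $r_j$. Their union $S$ has at most $n^3$ points. With probability at least $0.99$, Lemma~\ref{le:comp} holds for every $S_j$ at radius $Cr_j$, where $C\ge1$ is the constant of Proposition~\ref{pr:wit}. Fix such an $S$.

For each class $\CC$ of Proposition~\ref{pr:wit}, consider the hypergraph of witnesses against $\CC$. Suppose that it had a transversal with at most $t_j$ points in every $S_j$. Applying Proposition~\ref{pr:wit} to the complement would give $M'\in\G^+$ within $Cr_j$ of all but a fraction $2\alpha_j$ of each $S_j$. Then $P(d_{M'}>C'r_j)\le9\alpha_j$ for all $j$, with $C'=C'(d)$. This is impossible if $C_1\ge\max(C',9)$.

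So Lemma~\ref{le:hyp} applies to every class. Keep each point of $S_j$ with probability $q_j$. There are at most $n^{3B}$ classes, so by \eqref{eq:q} the conclusion of Lemma~\ref{le:hyp} holds for all of them with probability at least $0.99$.

The expected number of kept points is at most $n/100$. With probability at least $0.99$ there are at most $n$ of them, and we complete them to $n$ points with fresh samples. Otherwise we take $n$ fresh samples. The selection is independent of the values of the points, so the result is a sample of $n$ independent points from $P$. We use it to define $P_n$.

Assume that the three events above hold. Suppose that $M\in\G$ has $P_n(d_M>r_j)\le\kappa\alpha_j$ for all $j$. Let $T$ consist of the kept points that are farther from $M$ than their tolerance. It meets every kept witness against the class of $M$. However, by \eqref{eq:q},
$$\sum_j\frac{|T\cap S_j|}{t_jq_j}\le\sum_j\frac{\kappa\alpha_jn}{\alpha_jn'}\le200\,\ell^2\kappa<\frac{q^{N-1}}{2N},$$
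which is a contradiction.
\end{proof}

\section{Hiding a Witness}\label{sec:hide}

For a finite $E\subset\R^d$ and $y\in\R^E$, consider the seminorm $\|y\|_E=\inf\{[F]:F|_E=y\}$. If $\|y\|_E\le1$, then $y$ has a smooth, compactly supported interpolant with $[F]\le C$. To see this, mollify an interpolant, correct the small errors with bumps, and multiply by a cutoff at a sufficiently large scale.

The first lemma is the sharpness of $N$ \cite{Sh87,BS}. We include a proof of the form that we need.

\begin{lemma}\label{le:sharp}
For every $\Gamma>0$ there are a set $E$ of $N$ points that affinely spans $\R^d$, and $y\in\R^E$, such that $\|y\|_E\ge\Gamma$ and $\|y\|_{E\setminus\{u\}}\le1$ for all $u\in E$.
\end{lemma}

\begin{proof}
For $d=1$, take $E=\{0,1,2\}$ and $y=(0,0,\Gamma)$. Now let $E,y$ be an example in $\R^{d-1}$. For small $\delta>0$, take $z\in\R^{d-1}$ of norm $\delta^{-1/2}$, and put
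$$E'=\{(u,\delta y_u):u\in E\}\cup\{(u+z,\delta y_u):u\in E\}.$$
This set spans $\R^d$, because $y$ is not affine. Let $y'$ be $0$ on the first copy and $y_u$ on the second.

Let $g$ be a compactly supported interpolant of $y$ on $E\setminus\{u\}$, with $[g]\le C$. For small $\delta$, the function $t/\delta-g(x)$ of $(x,t)\in\R^{d-1}\times\R$ interpolates $y'$ except at the first copy of $u$. The function $g(x-z)$ does so except at the second copy. Thus all proper restrictions of $y'$ have seminorm at most $C$.

Let $F$ interpolate $y'$, with $[F]=\Lambda$. Put $s=\delta\,\partial_tF(0,0)$ and $s'=\delta\,\partial_tF(z,0)$, so that $|s-s'|\le\Lambda\sqrt\delta$. With implied constants depending on $E$ and $y$, Taylor's formula gives
$$F(u,0)=-sy_u+O(\Lambda\delta),\qquad F(u+z,0)=(1-s')y_u+O(\Lambda\delta).$$
Taking seminorms, $(|s|+|1-s'|)\Gamma\le2\Lambda+O(\Lambda\delta)$. Since $1\le|s|+|1-s'|+|s-s'|$, we get $\Lambda\ge\Gamma/3$ for small $\delta$. Divide $y'$ by $C$, and recall that $\Gamma$ was arbitrary.
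\end{proof}

Next, we turn this example into two random vectors that cannot be told apart from $N-1$ coordinates.

\begin{lemma}\label{le:marg}
For every $\Gamma>0$ there are a set $E$ of $N$ points that affinely spans $\R^d$, and finitely supported probability measures $\mu_0,\mu_1$ on $\R^E$, with the following properties. They have the same marginal on every proper subset of $E$. Every atom $y$ of $\mu_0$ has $\|y\|_E\le1$. Some atom $y^*$ of $\mu_1$ has $\|y^*\|_E\ge\Gamma$.
\end{lemma}

\begin{proof}
Take $E,y$ from Lemma~\ref{le:sharp} with $\|y\|_E>(3N+2)\max(\Gamma,1)$, and put $m=\lceil\|y\|_E\rceil$. For each $u\in E$, choose $z^u\in\R^E$ that agrees with $y$ off $u$ and has $\|z^u\|_E\le2$. The vector $v^u=(z^u-y)/m$ is supported on the coordinate $u$.

Map polynomials in variables $(X_u)_{u\in E}$ linearly to signed measures, sending the monomial $X^{\mathbf i}$ to the unit mass at $y+\sum_ui_uv^u$. A multiple of $1-X_u$ gives a measure whose marginal on $E\setminus\{u\}$ is zero. So the measure $\zeta$ given by
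$$\prod_{u\in E}(1-X_u)\sum_{|\mathbf i|<m}X^{\mathbf i}$$
has all proper marginals equal to zero. The sum of all monomials is the formal inverse of the product. Hence this polynomial is $1$ plus monomials of degree $m+j$, with $0\le j<N$. For such a monomial,
$$\Big\|y+\sum_ui_uv^u\Big\|_E=\Big\|-\frac jmy+\sum_u\frac{i_u}mz^u\Big\|_E\le3N+2.$$
Thus $\zeta$ has mass $1$ at $y$, and all its other atoms have seminorm at most $3N+2$. Its total mass is zero. Let $\mu_1$ and $\mu_0$ be its normalized positive and negative parts, and divide all vectors by $3N+2$.
\end{proof}

We now place these vectors in $\R^{d+1}\subset H$. For a scale $h>0$ and a centre $z\in\R^d$, put
$$X(z,y)=\{(z+hu,\,h^2y_u):u\in E\}.$$

\begin{lemma}\label{le:rig}
There is $C_2=C_2(d)$ with the following property. Let $E$ be finite and affinely span $\R^d$, let $\mathcal Y\subset\R^E$ be finite, and let $h$ be small in terms of $E,\mathcal Y,\tau,A$. For all $M\in\G^+$ and $z\in\R^d$ there is $\tilde y$ with $\|\tilde y\|_E\le C_2A/\tau$ such that, for $y\in\mathcal Y$ and $0<\gamma\le1$,
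$$d_M\le\gamma h^2\text{ on }X(z,y)\quad\Longrightarrow\quad\max_u|y_u-\tilde y_u|\le2\gamma.$$
\end{lemma}

\begin{proof}
We may assume that $d_M\le h^2$ on some $X(z,y)$. Choose $x_u\in M$ within $h^2$ of its points, and fix $u_0\in E$. Then $x_u-x_{u_0}=h(u-u_0,0)+O(h^2)$. By \eqref{eq:reach}, these vectors are within $O(h^2)$ of $T_{x_{u_0}}M$. Since $E$ spans $\R^d$, this tangent space is within $O(h)$ of $\R^d\times\{0\}$.

By Lemma~\ref{le:graph}, within distance $c_0\tau/A$ of $x_{u_0}$ the manifold is a graph over $\R^d$. Its $(d+1)$-th coordinate $\psi$ is $1$-Lipschitz and has $\|D^2\psi\|\le CA/\tau$. Put $\tilde y_u=h^{-2}\psi(z+hu)$. The implication follows from the Lipschitz bound. For the bound on $\|\tilde y\|_E$, subtract the affine part of $\psi$ at the centre of the graph, cut off at scale $c_0\tau/A$, and rescale.
\end{proof}

Fix a smooth closed hypersurface of $\R^{d+1}$ that has a flat horizontal part. Perturbations of it that are small in $C^2$ have reach at least $c$ and volume at most $C$ \cite[Theorem 4.19]{Federer}. Scale it by $C\tau$. By our assumptions on $V$ and $\tau$, we obtain a cube $Q\subset\R^d$, a constant $b_0>0$ and a point $x_0\notin Q\times\R$ with the following property. For every smooth $g$ supported in $Q$ with $[g]\le b_0$, some $M_g\in\G$ in $\BB(0,1/2)$ contains $x_0$ and the graph of $g$ over $Q$.

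Take $E,\mu_0,\mu_1,y^*$ from Lemma~\ref{le:marg} with $\Gamma$ large, and rescale the vectors. We can arrange that every atom of $\mu_0$ has a smooth, compactly supported interpolant with $[g]\le b_0$, while $\|y^*\|_E>C_2A/\tau$. The set $E$ and the supports of these interpolants lie in a ball $\BB(0,B)$. For small $h$, the cube $Q$ contains $k$ disjoint balls $\BB(z_i,Bh)$, called {\it cells}, where $k$ is of order $h^{-d}$. Two facts follow.
\begin{enumerate}
\item[(a)] If some cells carry sets $X(z_i,y^i)$, where the $y^i$ are atoms of $\mu_0$, then one $M_g$ contains all these sets and is flat over the other cells. Indeed, the scaling $h^2g((\cdot-z_i)/h)$ preserves second derivatives.
\item[(b)] For a constant $b_1>0$, every $M\in\G^+$ is farther than $b_1h^2$ from some point of each $X(z_i,y^*)$. This follows from Lemma~\ref{le:rig} and the continuity of $\|\cdot\|_E$.
\end{enumerate}

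To account for the tolerated noise, we also randomize the masses of the cells. This part uses moment matching for Poisson mixtures, as in \cite{VV,WY}.

\begin{proposition}\label{pr:low}
There are constants $b_2\le1$ and $B_3$ with the following property. Let $h\le b$, $0<a\le1$ and $0\le\kappa\le1$. Suppose that a test
\begin{enumerate}
\item[(i)] accepts when some $M\in\G$ has $P(d_M>0)\le a\kappa$ and $P(d_M>B_3h^2)=0$;
\item[(ii)] rejects when every $M\in\G^+$ has $P(d_M>b_2h^2)>b_2a$.
\end{enumerate}
Then its number of samples is at least
$$\frac ba\Big(k^{1-1/N}+\frac{k\,\kappa^{1/(N-1)}}{\log^2k}\Big).$$
\end{proposition}

\begin{proof}
Let $0<\lambda\le1$, and let $\omega'$ be a finitely supported signed measure on $(\lambda,1]$. Put $\omega=\delta_\lambda-\omega'$, and suppose that
\begin{equation}\label{eq:om}
\int d|\omega'|\le1,\qquad\int t\,d|\omega'|\le\frac{\lambda\kappa}{100},\qquad\sum_{m\ge N}\Big|\int\frac{e^{-t}t^m}{m!}\,d\omega\Big|\le\frac1{100k}.
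\end{equation}
We first show that the test needs more than $k\lambda/(100a)$ samples.

For $j\in\{0,1\}$, build a random measure as follows. Independently in each cell, draw $t$ from $|\omega|$, normalized to be a probability measure. Draw $y$ from $\mu_j$ if $\omega(\{t\})>0$, and from $\mu_{1-j}$ otherwise. Put mass $t/N$ on each point of $X(z_i,y)$. Finally, put mass $k\lambda/a$ on $x_0$. Let $P$ be the normalization of this measure.

If $j=0$, the cells that use $\mu_1$ have expected total mass at most $k\lambda\kappa/100$. By Markov's inequality and (a), the distribution $P$ satisfies the condition in (i) with probability at least $0.99$.

If $j=1$, each cell has $t=\lambda$ and $y=y^*$ with probability at least $\mu_1(\{y^*\})/2$. For small $h$, there are at least $bk$ such cells with probability at least $0.99$. By Markov's inequality, the total mass is at most $201k\lambda/a$ with probability at least $0.99$. By (b), the condition in (ii) holds with probability at least $0.98$.

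Now observe a Poisson process whose intensity is the random measure. Given $t$ and $y$, a cell contains a Poisson$(t)$ number $m$ of independent uniform points of $X(z_i,y)$. The difference between the laws of one cell under $j=1$ and $j=0$ is a sum over $m$. Its $m$-th term is $\int e^{-t}t^m/m!\,d\omega$, divided by $\int d|\omega|\ge1$, times the difference between the laws of $m$ draws under $\mu_1$ and $\mu_0$. For $m<N$, the last difference is zero by Lemma~\ref{le:marg}. By \eqref{eq:om} and the independence of the cells, the laws of the two processes are within $0.01$ in total variation.

Suppose that the test uses $n\le k\lambda/(100a)$ samples. By Chebyshev's inequality, the process has at least $n$ points with probability at least $0.98$. In random order, they are independent samples from $P$. Run on the first $n$ of them, the test accepts with probability at least $2/3-0.03$ when $j=0$, and at most $1/3+0.04$ when $j=1$. This is a contradiction.

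It remains to choose $\omega$. The choice $\omega'=0$ and $\lambda=(100k)^{-1/N}$ satisfies \eqref{eq:om}, and gives the first term.

For the second term, let $\kappa>0$, $D=\lceil\log k\rceil\ge2$ and $\lambda=D^{-2}(\kappa/900)^{1/(N-1)}$. Let $t_0,\dots,t_D$ be the extreme points of the Chebyshev polynomial $T_D$, transported to $[D^{-2},1]$. Let $L_0,\dots,L_D$ be the Lagrange basis for these nodes. Since $\lambda<D^{-2}$, the numbers $L_i(\lambda)$ alternate in sign, and so
$$\sum_i|L_i(\lambda)|\le T_D\Big(\frac{1+D^{-2}}{1-D^{-2}}\Big)\le\Big(\frac{D+1}{D-1}\Big)^D\le9.$$
Put $\omega'=\sum_i(\lambda/t_i)^NL_i(\lambda)\,\delta_{t_i}$. Then
$$\int t\,d|\omega'|\le9\lambda(\lambda D^2)^{N-1}=\frac{\lambda\kappa}{100},$$
which also gives $\int d|\omega'|\le1$. By Lagrange interpolation, $\int t^s\,d\omega=0$ for $N\le s\le N+D$. Expanding $e^{-t}$, the last sum in \eqref{eq:om} is at most $2\sum_{s>N+D}2^s/s!$. This is below $1/(100k)$ for large $k$.
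\end{proof}

\section{The Outlier Case}\label{sec:out}

The outlier problem involves a single distance scale, and the number $N$ appears in its complexity in every dimension.

\begin{theorem}\label{th:out}
Let $0<r,\alpha\le b$ and $0\le\beta\le\alpha/A$. Put $k=r^{-d/2}$ and
$$R=\frac1\alpha\Big(k^{1-1/N}+k\,(\beta/\alpha)^{1/(N-1)}\Big).$$
The sample complexity of the outlier problem lies between $bR/\log^2(1/r)$ and $BR\log^3(1/(r\alpha))$.
\end{theorem}

\begin{proof}
Accept when some $M\in\G$ has $P_n(d_M\ge2r)\le10\beta$. This is an open condition on the sample. When acceptance is required, Markov's inequality shows that it occurs with probability at least $0.9$. When rejection is required, apply Proposition~\ref{pr:up} with $J=1$, $r_1=2r$, $\alpha_1=\alpha/C_1$ and $\kappa=10C_1\beta/\alpha$. Its hypotheses hold for the stated sample size if $A_0\ge10C_1$.

For the lower bound, apply Proposition~\ref{pr:low} with $b_2h^2=Ar$, $a=\alpha/b_2$ and $\kappa=\beta/a$.
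\end{proof}

\section{The Mean Squared Distance Case}\label{sec:mse}

A large mean squared distance may come from many points near the manifold or from a few distant ones. We therefore use all scales between $\sqrt\varepsilon$ and $\tau$.

\begin{theorem}\label{th:mse}
Let $0<\varepsilon\le b$ and $0\le\eta\le\varepsilon/A$, and let $R=R(\varepsilon,\eta)$ be as in \eqref{eq:rate}. The sample complexity of the mean squared distance problem lies between $bR/\log^2(1/\varepsilon)$ and $BR\log^5(1/\varepsilon)$. The upper bound is attained by the test that accepts when $\inf_{M\in\G}\LL(M,P_n)\le10\eta$.
\end{theorem}

\begin{proof}
{\it Upper bound.} Put $\ell=\log(1/\varepsilon)$, $k=\varepsilon^{-d/4}$ and $n=\lceil BR\ell^5\rceil$. When acceptance is required, it occurs with probability at least $0.9$ by Markov's inequality. Suppose now that $\LL(M',P)>\varepsilon$ for all $M'\in\G^+$. It suffices to show that, with probability at least $0.9$, no $M\in\G$ has $\LL(M,P_n)\le\theta$, where $\theta=10\eta+\varepsilon^{d+1}$.

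Let $r_j=2^{j-2}\sqrt\varepsilon/C_1$, and let $J$ be the last index with $r_J\le c_1\tau$. Then $1\le J\le\ell\le\log n$ for small $\varepsilon$. For a small constant $b_3$, put
$$\alpha_j=\frac{b_3\,\varepsilon}{\ell r_j^2}\le1,\qquad\kappa=\frac{\theta\ell}{b_3\,\varepsilon}.$$
Suppose that some $M'\in\G^+$ had $P(d_{M'}>C_1r_j)\le C_1\alpha_j$ for all $j$. Then $d_{M'}\le C_1+2$ on the unit ball. Since $r_J\ge c_1\tau/2$, we would have
$$\LL(M',P)\le\frac\varepsilon4+\sum_{j<J}4C_1^3r_j^2\alpha_j+(C_1+2)^2C_1\alpha_J\le\varepsilon.$$
So no such $M'$ exists.

Assume first that $\kappa\le1$. Each of the two terms in \eqref{eq:n} is a constant times a power of $r_j$, and so is largest at $j=1$ or $j=J$. Hence the right-hand side of \eqref{eq:n} is at most
$$B\ell\log^3n\,\big(\varepsilon^{-1}+k^{1-1/N}+k\kappa^{1/(N-1)}\big).$$
Moreover, $\kappa^{1/(N-1)}\le B\ell\big((\eta/\varepsilon)^{1/(N-1)}+k^{-1/N}\big)$, so \eqref{eq:n} holds. An $M$ with $\LL(M,P_n)\le\theta$ has $P_n(d_M>r_j)\le\theta/r_j^2=\kappa\alpha_j$ for all $j$. Proposition~\ref{pr:up} excludes it.

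Assume next that $\kappa>1$. Then $\eta\ge b\varepsilon/\ell$, so $n\ge b\ell^4(\varepsilon^{-1}+k)$. Apply Lemma~\ref{le:comp}, with $\delta=1/n$, at the dyadic radii $r$ between $c\sqrt\varepsilon$ and $4$. If $\LL(M,P_n)\le\theta\le1$, then $d_M\le3$ on the unit ball, and
$$\LL(M,P)\le\frac\varepsilon4+C\sum_rr^2P(d_M>Cr)\le\frac\varepsilon4+C\theta+\frac{B\ell^2(1+\varepsilon k)}n.$$
This is at most $\varepsilon$ for large $A_0$ and small $\varepsilon$, contrary to our assumption.

{\it Lower bound.} Apply Proposition~\ref{pr:low} with $a=1$, $b_2^3h^4=\varepsilon$ and $\kappa=\min\{1,\eta/(B_3^2h^4)\}$. This gives the last two terms of \eqref{eq:rate}.

For the first term, let $\nu$ be uniform on the unit ball of $\R^{d+1}$. For small $s$, the $s$-neighbourhood of any $M\in\G^+$ is covered by $Bs^{-d}$ balls of radius $2s$. Its $\nu$-measure is therefore at most $Bs$, and so $\LL(M,\nu)\ge b_4$ for a constant $b_4>0$. Put $p=2\varepsilon/b_4$. A test must accept $\delta_{x_0}$ and reject $(1-p)\delta_{x_0}+p\nu$. The laws of $n$ samples from these distributions are within $np$ in total variation, so $n\ge1/(3p)$.
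\end{proof}

Finally, we compare these bounds with the cost of learning, by the usual argument with independent bumps.

\begin{corollary}
Suppose that a procedure returns a manifold $\hat M\in\G^+$ from $n$ samples, for every $P$ supported on a member of $\G$. For small $\varepsilon$, achieving $\LL(\hat M,P)\le\varepsilon$ with probability $2/3$ requires $n\ge b\,\varepsilon^{-d/4}$. For small $r$ and $\alpha$, achieving $P(d_{\hat M}>Ar)\le\alpha$ with probability $2/3$ requires $n\ge b\,r^{-d/2}$.

Consequently, without noise, testing is polynomially cheaper than learning in the mean squared distance problem for every $d\ge5$, and in the outlier problem with fixed small $\alpha$ for every $d\ge1$.
\end{corollary}

\begin{proof}
Fix a nonzero $y\in\R^E$ small enough to be interpolated as in (a). In each of the $k$ cells of Section~\ref{sec:hide}, choose $X(z_i,0)$ or $X(z_i,y)$ by an independent fair coin. Let $P$ be uniform on the resulting $Nk$ points.

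By Lemma~\ref{le:rig}, no member of $\G^+$ is within $bh^2$ of all the points of both options in one cell. If $n\le k/2$, at least half of the cells contain no sample, and their coins are independent of $\hat M$. With probability tending to $1$ as $h\to0$, therefore, $P(d_{\hat M}>bh^2)\ge1/(8N)$. Take $h^4$ to be a large constant times $\varepsilon$, or $h^2$ to be a large constant times $r$. The last statement follows from Theorems~\ref{th:out} and~\ref{th:mse} with $\beta=0$ and $\eta=0$.
\end{proof}

\section{Conclusions and future work}\label{sec:con}

We have determined, up to logarithmic factors, how the number of samples needed to test the manifold hypothesis depends on the accuracy and on the tolerated noise. Without noise, a least squares fit is a reliable test as soon as a few patches contain $3\cdot2^{d-1}$ points, while most patches may still be empty. As the tolerated noise grows, the cost of testing rises to that of learning, with exponent $1/(N-1)$ in the ratio $\eta/\varepsilon$.

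Three questions are not settled here: the exact logarithmic factors, the optimal joint dependence on $V$ and $\tau$, and the running time needed to attain these sample sizes. It would also be interesting to treat smoother manifolds, for which we expect the finiteness constants of higher order Whitney problems to take the place of $N$.

\end{document}
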